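\documentclass[12pt]{article}
\usepackage[british]{babel}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[semicolon]{natbib}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{axiom}{Axiom}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Self-consistent journal rankings can depend \\ arbitrarily on the level of aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent
Man soll die Stimmen w\"agen und nicht z\"ahlen.\footnote{~``\emph{Votes should be weighed and not counted.}''}
\begin{flushright}
(Friedrich Schiller: \emph{Demetrius})
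\end{flushright}

\begin{abstract}
\noindent
Csat\'o showed that, under any self-consistent ranking method, merging two journals can turn a strict preference between two others into a tie. We prove that any sequence of strict rankings can occur. Given $T+1$ strict rankings of $k$ journals, we construct one citation matrix on $k+2T+4$ journals and $T$ mergers of outside journals such that every self-consistent method produces these rankings one after the other. A weaker axiom, met by eigenvector-type ratings, already suffices. The $k$ journals have equal totals of citations received and given, which is necessary for a reversal shared by all self-consistent methods. We also show that, without self-citations, an anonymous method preserves both strict preferences and ties under aggregation if and only if it ranks by a fixed order on these two totals whenever there are at least three journals.

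\vspace{.5em}
\noindent \textit{Keywords}: Journal ranking; aggregation; self-consistency; rank reversal

\vspace{.5em}
\noindent \textbf{\emph{MSC} class}: 91A80, 91B14

\vspace{.5em}
\noindent \textbf{\emph{JEL} classification number}: C44, D71
\end{abstract}

\section{Introduction}

Anyone who ranks the journals of a field from citation data has to decide how finely the rest of the literature is described. Outside journals may enter one by one, or they may be pooled into larger units. The axiomatic approach helps to tell whether sensitivity to this choice is the defect of a particular index or is shared by a whole class of methods. This approach has led to characterisations of journal ranking methods \citep{PV2004, Demange2014}, as well as to impossibility theorems for paired comparisons \citep{Csato2019a, Csato2019b}.

Our starting point is the theorem of \citet{Csato2019c} that no scoring procedure is both invariant to aggregation and self-consistent. The first axiom protects the order of two journals when two others are merged. The second, due to \citet{CS1997}, rewards better results and stronger competitors. The proof uses four journals, and a strict preference that becomes a tie. It leaves open whether an order ever has to be reversed, how many journals can be affected, and which methods are invariant to aggregation. Furthermore, the theorem does not apply to the usual eigenvector-type ratings, which fail self-consistency. We are not aware of any later strengthening.

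Our main result, Theorem~\ref{Theo41}, shows that aggregation can produce any sequence of strict rankings. For arbitrary linear orders $\succ_0, \dots, \succ_T$ on $k$ journals, there is a problem with $k+2T+4$ journals in which \emph{every} self-consistent procedure gives the order $\succ_t$ after the first $t$ of $T$ specified mergers among the other journals. In particular, one merger can completely reverse the ranking of all but six journals. The proof needs only a weaker axiom, called partial self-consistency. Consequently, it also covers the eigenvector, invariant, and PageRank methods in their basic forms, without article counts.

Three further results locate the boundary of the impossibility. Self-citations are excluded in all of them.
\begin{itemize}
\item
On the restricted domain of \citet{Csato2019c}, every self-consistent procedure exhibits a strict reversal after two mergers (Proposition~\ref{Prop41}).
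\item
On problems with at least three journals, an anonymous procedure that is invariant to aggregation must tie journals with the same totals of citations received and given. It also preserves strict preferences exactly when it ranks by a fixed order on these totals (Theorem~\ref{Theo51}). No monotonicity is assumed here.
\item
There is a self-consistent procedure under which mergers never change the order of two other journals with different totals (Proposition~\ref{Prop51}). Hence the equality of totals in our construction cannot be avoided.
\end{itemize}

The form of Theorem~\ref{Theo41} is inspired by the dictionary of voting paradoxes of \citet{Saari1989}, where rankings on subsets of candidates are prescribed. Complete reversals caused by deleting an alternative are known for scoring rules \citep{Fishburn1981} and for a class of tournament ranking methods \citep{CF2025}. Deletion, however, changes the numbers of wins and losses of the remaining players, while a merger leaves them intact. Theorem~\ref{Theo51} is related to the characterisations of particular counting methods by other axioms \citep{Rubinstein1980, Bouyssou1992, BR2019}.

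Section~\ref{Sec2} describes the model, and Section~\ref{Sec3} presents the axioms. The main theorem is proved in Section~\ref{Sec4}. Section~\ref{Sec5} explores what remains possible, and Section~\ref{Sec6} concludes.

\section{The journal ranking problem} \label{Sec2}

We adopt the model of \citet{Csato2019c}. A \emph{journal ranking problem}, or simply a problem, is a pair $(N,C)$, where $N$ is a finite set of $n \geq 1$ journals and $C = [c_{ij}]$ is a nonnegative real matrix. The entry $c_{ij}$ measures the citations received by journal $i$ from journal $j$. Throughout the paper, problems are \emph{loopless}, that is, $c_{ii} = 0$ for all $i \in N$. An impossibility on this domain clearly extends to any larger one.

The \emph{matches matrix} is $M = [m_{ij}] = C + C^\top$. The \emph{totals} of journal $i$ are
\[
\tau_i = (r_i, g_i), \qquad \text{where} \qquad r_i = \sum_{j \in N} c_{ij} \quad \text{and} \quad g_i = \sum_{j \in N} c_{ji}
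\]
count the citations received and given. A problem is
\begin{itemize}
\item
\emph{balanced} if $r_i + g_i$ is the same for all journals;
\item
\emph{unweighted} if $m_{ij} \in \{ 0,1 \}$ for all $i,j \in N$;
\item
\emph{extremal} if $c_{ij} \in \{ 0, m_{ij}/2, m_{ij} \}$ for all $i,j \in N$.
\end{itemize}
In an extremal problem with an integer matrix $M$, we say that $i$ and $j$ play $m_{ij}$ \emph{matches}. The \emph{result} of $i$ in each of them is $c_{ij}/m_{ij}$, which is a loss ($0$), a draw ($1/2$), or a win ($1$).

A \emph{scoring procedure} $f$ assigns a rating vector $f(N,C) \in \mathbb{R}^N$ to each problem, with higher ratings being better. It is \emph{anonymous} if renaming the journals does not change their ratings. Anonymity is assumed only in Theorem~\ref{Theo51}.

\section{Axioms of journal ranking} \label{Sec3}

We recall the two axioms of \citet{Csato2019c} and introduce some variants of them.

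\subsection{Invariance to aggregation} \label{Sec31}

The \emph{merger} of two journals $u$ and $v$ replaces them by a single journal $z$ such that $c_{z \ell} = c_{u \ell} + c_{v \ell}$ and $c_{\ell z} = c_{\ell u} + c_{\ell v}$ for every other journal $\ell$. Citations between $u$ and $v$ are discarded, and the remaining entries are unchanged. Larger groups are united by successive mergers. A journal that does not take part in a merger keeps its totals.

\begin{axiom} \label{Axiom1}
\emph{Invariance to aggregation}:
Consider the following requirements for every problem $(N,C)$, every problem $(N',C')$ obtained from it by one merger, and all journals $i,j$ not taking part in this merger:
\begin{align*}
SIA: \qquad & f_i(N,C) \geq f_j(N,C) \iff f_i(N',C') \geq f_j(N',C'); \\
IA: \qquad & f_i(N,C) \geq f_j(N,C) \implies f_i(N',C') \geq f_j(N',C'); \\
WIA: \qquad & f_i(N,C) > f_j(N,C) \implies f_i(N',C') \geq f_j(N',C').
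\end{align*}
Scoring procedure $f$ is called \emph{strongly invariant}, \emph{invariant}, and \emph{weakly invariant to aggregation}, respectively, if it meets them.
\end{axiom}

Each condition implies the next one. $IA$ is the axiom stated by \citet{Csato2019c}. $WIA$ allows ties to appear and disappear, and forbids only a strict reversal.

\subsection{Self-consistency} \label{Sec32}

Self-consistency compares two journals match by match, and measures the strength of their competitors by the ratings themselves.

\begin{definition} \label{Def31}
\emph{Domination}:
Let $(N,C)$ be a problem and $x \in \mathbb{R}^N$. Suppose that $C = \sum_p C^{(p)}$ is a finite sum, where each $(N,C^{(p)})$ is unweighted, and let $S_i^{(p)} = \{ u: m_{iu}^{(p)} = 1 \}$. Journal $i$ \emph{dominates} journal $j$ if, for some such decomposition, there are bijections $\pi_p: S_i^{(p)} \to S_j^{(p)}$ satisfying
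\begin{equation} \label{eq1}
c_{iu}^{(p)} \geq c_{j \pi_p(u)}^{(p)} \qquad \text{and} \qquad x_u \geq x_{\pi_p(u)}
\end{equation}
for all $p$ and $u \in S_i^{(p)}$.
\end{definition}

\begin{axiom} \label{Axiom2}
\emph{Self-consistency} ($SC$) \citep{CS1997, Csato2019c}:
Rating vector $x$ is \emph{self-consistent} for $(N,C)$ if $x_i \geq x_j$ whenever $i$ dominates $j$, and $x_i > x_j$ whenever, in addition, some inequality in \eqref{eq1} is strict.
\end{axiom}

\begin{axiom} \label{Axiom3}
\emph{Partial self-consistency} ($PSC$):
Rating vector $x$ is \emph{partially self-consistent} for $(N,C)$ if $x_i \geq x_j$ whenever $i$ dominates $j$, and $x_i > x_j$ whenever, in addition, some inequality in \eqref{eq1} is strict for a pair $(p,u)$ with $c_{iu}^{(p)} > 0$.
\end{axiom}

A scoring procedure satisfies $SC$ or $PSC$ if all of its rating vectors do. Obviously, $SC$ implies $PSC$. The difference is that $PSC$ does not insist on rewarding a journal merely for citing a better journal. This makes room for eigenvector-type ratings.

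\begin{proposition} \label{Prop31}
Let $\alpha > 0$, $\beta \geq 0$, and let $h$ be a nondecreasing function with $h(g_i) > 0$ for all $i \in N$. Every positive vector $x$ satisfying
\begin{equation} \label{eq2}
h(g_i) \, x_i = \alpha \sum_{u \in N} c_{iu} x_u + \beta \qquad \text{for all } i \in N
\end{equation}
is partially self-consistent for $(N,C)$.
\end{proposition}

\begin{proof}
Let $i$ dominate $j$. Multiplying the two inequalities in \eqref{eq1} and summing over $p$ and $u$ gives $\sum_u c_{iu} x_u \geq \sum_u c_{ju} x_u$. As $x$ is positive, this is strict if some inequality in \eqref{eq1} is strict with $c_{iu}^{(p)} > 0$. Moreover, $g_i = \sum_p \sum_{u \in S_i^{(p)}} ( 1 - c_{iu}^{(p)} ) \leq g_j$, hence $h(g_i) \leq h(g_j)$. Both requirements now follow from \eqref{eq2}.
\end{proof}

For an irreducible matrix $C$, equation~\eqref{eq2} includes the following methods, where all journals are taken to publish the same number of articles:
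\begin{itemize}
\item
The \emph{eigenvector method} \citep{LP1984} is obtained if $\alpha = 1$, $\beta = 0$, and $h$ is constant, equal to the spectral radius of $C$.
\item
The influence weights of \citet{PN1976} are obtained if $\alpha = 1$, $\beta = 0$, and $h(g) = g$. The \emph{invariant method} \citep{PV2004} then rates journal $i$ by $g_i x_i$.
\item
\emph{PageRank} \citep{BP1998} rates journal $i$ by $g_i x_i$, where $0 < \alpha < 1$, $\beta = (1-\alpha)/n$, and $h(g) = g$.
\end{itemize}

It is known that methods of this type conflict with self-consistency conditions \citep{CS1999}. A small example shows that $PSC$ is indeed weaker than $SC$.

\begin{example} \label{Examp31}
Take five journals with six citations: $3$ cites $1$ and $2$, $1$ cites $4$, both $2$ and $4$ cite $5$, and $5$ cites $3$. Any positive solution of \eqref{eq2} has $x_1 = x_2$ and $x_5 > x_4$. Journals $1$ and $2$ both beat $3$, while they lose to $4$ and $5$, respectively. Thus $SC$ would require $x_2 > x_1$.
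\end{example}

\section{The extent of the incompatibility} \label{Sec4}

We first give a convenient way to verify domination. The main construction comes next, followed by a result for unweighted problems.

\subsection{Pairing the matches of two journals} \label{Sec41}

Let $(N,C)$ be an extremal problem with an integer matrix $M$, let $x \in \mathbb{R}^N$, and let $i \neq j$. A \emph{pairing of $i$ with $j$} is a bijection between the matches of $i$ against $N \setminus \{ i,j \}$ and the matches of $j$ against $N \setminus \{ i,j \}$ such that, in each pair, the result of $i$ is at least the result of $j$. Consider a pair in which $i$ plays against $u$ and $j$ plays against $v$. It is
\begin{itemize}
\item
\emph{regular} if $x_u \geq x_v$, and \emph{irregular} otherwise;
\item
\emph{strict} if it is regular and $i$ has a higher result than $j$, or if $x_u > x_v$ and the result of $i$ is positive.
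\end{itemize}

\begin{lemma} \label{Lemma41}
Let $x$ be partially self-consistent, and fix a pairing of $i$ with $j$.
\begin{enumerate}[label=(\roman*)]
\item
If $c_{ij} \geq c_{ji}$ and all pairs are regular, then $x_i \geq x_j$. If, in addition, some pair is strict or $c_{ij} > c_{ji}$, then $x_i > x_j$.
\item
Suppose that $c_{ij} = c_{ji}$ and at most $m_{ij}$ pairs are irregular. If every irregular pair consists of a draw of $i$ against some $u$ with $x_u \geq x_i$ and a draw of $j$ against some $v$ with $x_v \leq x_j$, then $x_i \geq x_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
There is nothing to prove if $x_i > x_j$, so assume $x_j \geq x_i$. Distribute the matches among unweighted problems as follows.
\begin{itemize}
\item
Each regular pair forms a problem of its own, with $\pi(u) = v$.
\item
In case (ii), each irregular pair forms a problem together with one draw between $i$ and $j$. There are enough such draws by assumption. The competitors of $i$ are $u$ and $j$, while those of $j$ are $i$ and $v$. Put $\pi(u) = i$ and $\pi(j) = v$. All results equal $1/2$, and $x_u \geq x_i$, $x_j \geq x_v$.
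\item
Each remaining match between $i$ and $j$ forms a problem of its own, with $\pi(j) = i$. Here \eqref{eq1} follows from $c_{ij} \geq c_{ji}$ and $x_j \geq x_i$.
\item
Each match involving neither $i$ nor $j$ forms a problem of its own, with the empty bijection.
\end{itemize}
Hence $i$ dominates $j$, and $x_i \geq x_j$. Under the additional assumption of (i), some inequality in \eqref{eq1} is strict for a match where $i$ has a positive result, so $PSC$ gives $x_i > x_j$.
\end{proof}

\subsection{Arbitrary rankings at successive levels} \label{Sec42}

\begin{example} \label{Examp41}
Let $K$ be a set of $k \geq 2$ journals, let $T \geq 1$, and let $\succ_0, \dots, \succ_T$ be linear orders on $K$. Denote by $\rho_t(i) \in \{ 1, \dots, k \}$ the position of $i$ in $\succ_t$, counted from the bottom. Put
\[
y_t(i) = 2 k^{T-t} \rho_t(i) \qquad \text{and} \qquad Y_t = \sum_{i \in K} y_t(i),
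\]
and choose an even integer $W \geq 2 (Y_0 + \dots + Y_T)$. The set of journals is
\[
N = K \cup \{ A_0, B_0, \dots, A_T, B_T \} \cup \{ Q, O \}.
\]
Let $E = [e(u,v)]$ be the symmetric matrix whose only nonzero entries, up to symmetry, are
\[
e(i,A_t) = y_t(i), \qquad e(i,B_t) = -y_t(i), \qquad e(Q,A_t) = -Y_t, \qquad e(Q,B_t) = Y_t
\]
for $i \in K$ and $0 \leq t \leq T$. The citation matrix is given by
\[
c_{OQ} = W, \qquad c_{QO} = 0, \qquad c_{uv} = \frac{W + e(u,v)}{2} \quad \text{for all other } u \neq v.
\]
For $0 \leq t \leq T$, the problem $(N^t,C^t)$ at \emph{level $t$} is obtained from $(N,C)$ by merging $A_s$ and $B_s$ into a journal $Z_s$ for $s = 0, \dots, t-1$.
\end{example}

For instance, take $K = \{ 1,2 \}$, $T = 1$, $1 \succ_0 2$, $2 \succ_1 1$, and $W = 36$. With the journals listed as $1, 2, A_0, B_0, A_1, B_1, Q, O$, we get
\[
C = \left[
\begin{array}{cccccccc}
0 & 18 & 22 & 14 & 19 & 17 & 18 & 18 \\
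18 & 0 & 20 & 16 & 20 & 16 & 18 & 18 \\
22 & 20 & 0 & 18 & 18 & 18 & 12 & 18 \\
14 & 16 & 18 & 0 & 18 & 18 & 24 & 18 \\
19 & 20 & 18 & 18 & 0 & 18 & 15 & 18 \\
17 & 16 & 18 & 18 & 18 & 0 & 21 & 18 \\
18 & 18 & 12 & 24 & 15 & 21 & 0 & 0 \\
18 & 18 & 18 & 18 & 18 & 18 & 36 & 0
\end{array}
\right].
\]

All matches are draws except that $O$ beats $Q$. This makes $Q$ a weak competitor, which in turn arranges the pairs $(A_s,B_s)$ in a nested order. The outermost pair decides the ranking of $K$. Once it is merged, the next pair takes over.

\begin{theorem} \label{Theo41}
Let $k \geq 2$, $T \geq 1$, and let $\succ_0, \dots, \succ_T$ be arbitrary linear orders on a set $K$ of $k$ journals. There exist extremal problems $(N^0,C^0), \dots, (N^T,C^T)$ with irreducible integer citation matrices such that:
\begin{enumerate}[label=(\roman*)]
\item
$(N^0,C^0)$ is balanced, has $k + 2T + 4$ journals, and the journals of $K \subset N^0$ have equal totals;
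\item
each further problem arises from the previous one by merging two journals outside $K$;
\item
for every $0 \leq t \leq T$ and every partially self-consistent rating vector $x$ for $(N^t,C^t)$,
\[
x_i > x_j \iff i \succ_t j \qquad \text{for all } i,j \in K.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take the problems of Example~\ref{Examp41}. For all $u \in N$ and $0 \leq s \leq T$,
\begin{equation} \label{eq3}
\sum_{v \in N} e(u,v) = 0, \qquad \sum_{v \in N} |e(u,v)| \leq W, \qquad e(u,A_s) + e(u,B_s) = 0.
\end{equation}
The first two relations give $|e(u,v)| \leq W/2$. Since $W$ and the entries of $E$ are even, all off-diagonal entries of $C^t$ other than $c_{QO}$ are positive integers, and $C^t$ is irreducible. It is symmetric apart from the entries $c_{OQ}$ and $c_{QO} = 0$, so the problem is extremal. At level $0$, we have $m_{uv} = W + e(u,v)$ for all $u \neq v$. Thus every journal plays $(n-1)W$ matches, which are all draws for the members of $K$. This verifies (i) and (ii).

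Fix $t$ and a partially self-consistent vector $x$ for $(N^t,C^t)$. Let
\[
V = K \cup \{ Q \} \cup \{ A_s, B_s : t \leq s \leq T \}.
\]
The journals outside $V$ are $O$ and $Z_0, \dots, Z_{t-1}$. By \eqref{eq3}, every journal of $V$ plays $2W$ draws against each $Z_s$. It also plays $W$ matches against $O$, which are losses for $Q$ and draws for the others. Two different journals $u,v \in V$ play $W + e(u,v)$ draws, and $\sum_{v \in V} e(u,v) = 0$.

For different journals $i,j \in V$ with $i \neq Q$, define
\[
\delta(z) = e(i,z) - e(j,z) \qquad \text{for } z \in V \setminus \{ i,j \}.
\]
These numbers sum to zero because $E$ is symmetric and has a zero diagonal. Pair the matches of $i$ and $j$ against the same competitor as far as possible. Such pairs are regular, and those against $O$ are strict if $j = Q$. The matches left over will be called \emph{surplus} draws. Journal $i$ has $\delta(z)$ of them against each $z$ with $\delta(z) > 0$, and $j$ has $-\delta(z)$ of them against each $z$ with $\delta(z) < 0$. Both journals have the same number of surplus draws, which is
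\begin{equation} \label{eq4}
\frac{1}{2} \sum_{z \in V \setminus \{ i,j \}} |\delta(z)| \leq W - |e(i,j)| \leq m_{ij}
\end{equation}
due to \eqref{eq3}. Any bijection between the surplus draws completes a pairing of $i$ with $j$. We use these pairings in three steps.

\begin{enumerate}[label=\emph{\alph*})]
\item
\emph{Every journal of $V \setminus \{ Q \}$ is rated strictly above $Q$.}

Otherwise, $x$ attains its minimum over $V$ at some $i \neq Q$. If $x$ is constant on $V$, pair $i$ with $Q$. All pairs are regular and some are strict, so Lemma~\ref{Lemma41}(i) yields $x_i > x_Q$, a contradiction.

If $x$ is not constant on $V$, pair $i$ with a journal $j$ at which $x$ attains its maximum over $V$. Only pairs of surplus draws can be irregular, and there are at most $m_{ij}$ of them by \eqref{eq4}. Their competitors belong to $V$, so they are rated between $x_i$ and $x_j$. Lemma~\ref{Lemma41}(ii) yields $x_i \geq x_j$, again a contradiction.

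\item
\emph{The unmerged pairs are nested:}
\begin{equation} \label{eq5}
x_{A_t} > \dots > x_{A_T} > x_{B_T} > \dots > x_{B_t}.
\end{equation}

Let $(i,j)$ be $(A_s,A_{s+1})$ or $(B_{s+1},B_s)$ with $t \leq s < T$, or let it be $(A_T,B_T)$. Then $\delta$ vanishes outside $K \cup \{ Q \}$. In the first two cases, $\delta(z) = y_s(z) - y_{s+1}(z) \geq 0$ for $z \in K$ since $y_s(z) \geq 2k^{T-s} \geq y_{s+1}(z)$, and $\delta(Q) = Y_{s+1} - Y_s < 0$ since $Y_s = k Y_{s+1}$. In the last case, $\delta(z) = 2 y_T(z) > 0$ for $z \in K$, and $\delta(Q) = -2Y_T < 0$.

Therefore surplus draws exist, those of $i$ are against members of $K$, and those of $j$ are against $Q$. They form strict pairs by step \emph{a}), hence $x_i > x_j$ by Lemma~\ref{Lemma41}(i).

\item
\emph{The journals of $K$ are ranked according to $\succ_t$.}

Let $i \succ_t j$ and put $\Delta_s = y_s(i) - y_s(j)$. Then $\delta(A_s) = \Delta_s$ and $\delta(B_s) = -\Delta_s$ for $s \geq t$, while $\delta$ vanishes elsewhere. Furthermore,
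\[
D := \sum_{s=t+1}^T |\Delta_s| \leq 2(k-1) \sum_{s=t+1}^T k^{T-s} = 2 k^{T-t} - 2 < \Delta_t.
\]
Call $A_s$ and $B_s$ \emph{inner} journals if $s > t$. Journal $i$ has $\Delta_t$ surplus draws against $A_t$ and $D$ against inner journals. Journal $j$ has $\Delta_t$ surplus draws against $B_t$ and $D$ against inner journals.

Pair the $D$ inner draws of $j$ with draws of $i$ against $A_t$. Pair the $D$ inner draws of $i$ with draws of $j$ against $B_t$. Finally, pair the remaining $\Delta_t - D > 0$ draws against $A_t$ with the remaining draws against $B_t$. All these pairs are strict by \eqref{eq5}, hence $x_i > x_j$ by Lemma~\ref{Lemma41}(i).
\end{enumerate}
Since $\succ_t$ is a linear order, step \emph{c}) proves (iii).
\end{proof}

\begin{corollary} \label{Cor41}
No scoring procedure satisfies both $WIA$ and $PSC$. Moreover, for every $n \geq 8$, there are a problem with $n$ journals and a single merger that completely reverses a strict ranking of $n-6$ other journals under all partially self-consistent procedures.
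\end{corollary}

\begin{proof}
Apply Theorem~\ref{Theo41} with $T = 1$, $k = n-6$, and two opposite orders.
\end{proof}

\begin{corollary} \label{Cor42}
In the problems of Theorem~\ref{Theo41}, the eigenvector method, the invariant method, and PageRank with any $0 < \alpha < 1$, as specified in Section~\ref{Sec32}, rank $K$ according to $\succ_t$ at level $t$.
\end{corollary}

\begin{proof}
The matrices are irreducible, so these methods are given by positive solutions $x$ of \eqref{eq2}. Proposition~\ref{Prop31} and Theorem~\ref{Theo41} apply to $x$. As $g_i$ is constant on $K$, the ratings $x_i$ and $g_i x_i$ induce the same order there.
\end{proof}

\begin{remark} \label{Rem41}
The conclusion consists of finitely many strict inequalities. Thus, for a fixed $PSC$ procedure that is continuous at the $T+1$ problems, it holds for all loopless citation matrices close enough to $C^0$. These include matrices in which the journals of $K$ have pairwise different totals.
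\end{remark}

\begin{remark} \label{Rem42}
Steps \emph{a})--\emph{c}) use the merged journals only through the fact that all members of $V$ play equally many draws against each of them. The same rankings are therefore obtained if $Z_0, \dots, Z_{t-1}$ are pooled into one growing category of ``other journals''.
\end{remark}

\subsection{Unweighted problems} \label{Sec43}

The problems of Theorem~\ref{Theo41} contain repeated matches. A strict reversal remains unavoidable on the domain considered by \citet{Csato2019c} if three journals may be united.

\begin{example} \label{Examp42}
For signs $w_1, \dots, w_\ell \in \{ +,- \}$ with $\ell \geq 1$, let $P(w_1, \dots, w_\ell)$ be the following problem on the journals $1, \dots, \ell+3$. Each of the pairs $\{ 1,2 \}$, $\{ 1,3 \}$, and $\{ 2, \ell+3 \}$ plays one draw. For $1 \leq p \leq \ell$, journal $p+2$ plays one match against $p+3$, which it wins if $w_p = +$ and loses if $w_p = -$. There are no other matches.

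The matches form a cycle, so the problem is balanced, unweighted, and extremal. If $\ell \geq 2$, merging $p+2$ and $p+3$ amounts to deleting the sign $w_p$, up to the names of the journals other than $1$ and $2$.
\end{example}

\begin{proposition} \label{Prop41}
Let $f$ be a partially self-consistent procedure on the domain of balanced, unweighted, and extremal problems. Within this domain,
\begin{enumerate}[label=(\roman*)]
\item
$f$ violates $IA$ on a problem with five journals;
\item
there is a problem with six journals where two successive mergers strictly reverse the order of two journals not taking part in them.
\end{enumerate}
\end{proposition}

\begin{proof}
In each problem below, $x$ denotes the rating vector given by $f$. None of the arguments depends on the names of the journals.

The problem $P(+)$ is Example~4.1 of \citet{Csato2019c}, and we repeat the argument given there to check that $PSC$ suffices. Pairing matches against the same competitor, Lemma~\ref{Lemma41}(i) gives $x_1 > x_4$ and $x_3 > x_2$. If $x_2 \geq x_1$, then $x_3 > x_4$, and pairing $1$ with $2$ leads to $x_1 > x_2$, a contradiction. Hence $x_1 > x_2$ in $P(+)$. Symmetrically, $x_2 > x_1$ in $P(-)$.

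The problem $P(+,-)$ can be reduced by one merger to either $P(+)$ or $P(-)$. Whether $x_1 \geq x_2$ or $x_2 \geq x_1$ holds in it, one of these mergers violates $IA$. This proves (i).

Now consider $P(+,+,-)$ and suppose that $x_1 = x_2$. Apart from their mutual draw, journals $1$ and $2$ draw against $3$ and $6$, respectively, so Lemma~\ref{Lemma41}(i) forces $x_3 = x_6$. Journals $3$ and $6$ draw against equally rated competitors, and they beat $4$ and $5$, respectively, so the lemma forces $x_4 = x_5$. However, $4$ and $5$ lose to equally rated competitors and $4$ beats $5$, which gives $x_4 > x_5$. Consequently, $x_1 \neq x_2$. Two mergers can lead to either $P(+)$ or $P(-)$, and the strict order is reversed in one of them. This proves (ii).
\end{proof}

\section{The limits of the incompatibility} \label{Sec5}

We now ask what can be achieved if only one of the two axioms is imposed in full.

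\subsection{Keeping invariance to aggregation} \label{Sec51}

Ranking by $r_i$ or by $r_i - g_i$ is unaffected by the merger of other journals. Such a merger also preserves the citations between the two journals compared, so one might hope to use at least this extra information, for example to break ties. The next result excludes this. A \emph{weak order} is a complete and transitive relation $\sqsupseteq$, whose strict part is denoted by $\sqsupset$.

\begin{theorem} \label{Theo51}
Let $f$ be an anonymous scoring procedure defined on all loopless problems.
\begin{enumerate}[label=(\roman*)]
\item
If $f$ satisfies $IA$, then there is a weak order $\sqsupseteq$ on $[0,\infty)^2$ such that
\[
f_i(N,C) > f_j(N,C) \implies \tau_i \sqsupset \tau_j
\]
in every problem with at least three journals. In particular, journals with equal totals are tied in these problems.
\item
$f$ satisfies $SIA$ if and only if there is a weak order $\sqsupseteq$ on $[0,\infty)^2$ such that
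\[
f_i(N,C) \geq f_j(N,C) \iff \tau_i \sqsupseteq \tau_j
\]
in every problem with at least three journals.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume $IA$ in steps \emph{a})--\emph{c}). For two journals not taking part in a sequence of mergers, a tie before the mergers implies a tie after them, and a strict preference after the mergers implies the same preference before them.

\begin{enumerate}[label=\emph{\alph*})]
\item
\emph{If $n \geq 3$, $\tau_i = \tau_j$, and $c_{ij} = c_{ji}$, then $i$ and $j$ are tied.}

Let $i \neq j$ and $L = N \setminus \{ i,j \}$. By assumption, we can put
\[
R = \sum_{a \in L} c_{ia} = \sum_{a \in L} c_{ja} \qquad \text{and} \qquad G = \sum_{a \in L} c_{ai} = \sum_{a \in L} c_{aj}.
\]
Define a citation matrix $\hat{C}$ on $\{ i,j \} \cup (L \times L)$ as follows for all $a,b \in L$:
\begin{align*}
\hat{c}_{ij} = \hat{c}_{ji} & = c_{ij}, & \hat{c}_{i,(a,b)} = \hat{c}_{j,(b,a)} & = c_{ia} c_{jb} / R, \\
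\hat{c}_{(a,a),(b,b)} & = c_{ab}, & \hat{c}_{(a,b),i} = \hat{c}_{(b,a),j} & = c_{ai} c_{bj} / G.
\end{align*}
All other entries are zero, and a fraction with a zero denominator is read as zero. Exchanging $i$ with $j$ and every $(a,b)$ with $(b,a)$ leaves $\hat{C}$ unchanged, so anonymity ties $i$ and $j$ in this problem.

Unite the group $\{ a \} \times L$ for each $a \in L$. Since
\[
\sum_{b \in L} \hat{c}_{i,(a,b)} = c_{ia}, \qquad \sum_{b \in L} \hat{c}_{j,(a,b)} = c_{ja},
\]
and similarly in the opposite direction, the outcome is $(N,C)$ up to names. Thus $i$ and $j$ are tied in $(N,C)$, too.

\item
\emph{Strict preferences carry over to disjoint unions.}

The disjoint union of two problems consists of disjoint copies of them, with no citations between the two parts. Let $f_i(N,C) > f_j(N,C)$ and $n \geq 3$, and take the disjoint union of $(N,C)$ with any problem. Merging all journals of the second part into one journal of $N \setminus \{ i,j \}$ gives back $(N,C)$. Therefore $i$ is rated strictly above $j$ in the union. Note also that two journals with equal totals in different parts of the union are tied by step \emph{a}).

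\item
\emph{Construction of the weak order.}

Write $\sigma \sqsupset \sigma'$ if some problem with at least three journals contains $i$ and $j$ such that $\tau_i = \sigma$, $\tau_j = \sigma'$, and $f_i > f_j$. Call this problem a witness.

Suppose that $\sigma \sqsupset \sigma'$ is witnessed by $i,j$, and $\sigma' \sqsupset \sigma$ by $i',j'$, where $\sigma = \sigma'$ is allowed. In the disjoint union of the witnesses, step \emph{b}) gives $f_i > f_j = f_{i'} > f_{j'} = f_i$, which is impossible. Hence $\sqsupset$ is asymmetric.

Next, let $\sigma \sqsupset \sigma'$ be witnessed by $i,j$, and let $\sigma'' \in [0,\infty)^2$ be arbitrary. There is a problem with two journals in which one journal $\ell$ has the totals $\sigma''$. In its disjoint union with the witness, $f_i > f_j$, so $f_i > f_\ell$ or $f_\ell > f_j$. Hence $\sigma \sqsupset \sigma''$ or $\sigma'' \sqsupset \sigma'$.

Being asymmetric and negatively transitive, $\sqsupset$ is the strict part of a weak order. This proves (i).

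\item
\emph{Strong invariance.}

Let $f$ satisfy $SIA$, and let $\tau_i \sqsupset \tau_j$ in a problem $(N,C)$ with $n \geq 3$. Take the disjoint union of $(N,C)$ and a witness for this relation, with journals $i',j'$. There $f_i = f_{i'} > f_{j'} = f_j$ by step \emph{b}). Merging the witness into a journal of $N \setminus \{ i,j \}$ preserves this strict preference, so $f_i(N,C) > f_j(N,C)$. Together with (i), this gives the equivalence in (ii).

Conversely, a merger that avoids two different journals keeps their totals and leaves at least three journals. Thus any procedure of the form in (ii) satisfies $SIA$. \qedhere
\end{enumerate}
\end{proof}

Every weak order on $[0,\infty)^2$ occurs in (ii): it is enough to rate each journal by the number of journals with strictly worse totals. Part (i) extends the impossibility to every anonymous procedure that separates two journals with equal totals in some problem with at least three journals, whether or not it is self-consistent.

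\subsection{Keeping self-consistency} \label{Sec52}

Self-consistency can be met by using the strength of competitors only to break ties. This is the idea behind the Buchholz score in chess, and behind the generalised row sum of \citet{Chebotarev1994} with a small parameter.

\begin{proposition} \label{Prop51}
There is a self-consistent scoring procedure on the loopless problems such that:
\begin{enumerate}[label=(\roman*)]
\item
two journals with different totals are never tied, and no sequence of mergers among the other journals changes their order;
\item
$IA$ holds on all problems with at most four journals.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $b_i$ be the number of journals $\ell$ for which $(r_\ell, -g_\ell)$ is lexicographically smaller than $(r_i, -g_i)$. Put
\[
\varepsilon = \frac{1}{2n \left( 1 + \max_i (r_i + g_i) \right)} \qquad \text{and} \qquad f(N,C) = x = \sum_{q=0}^{\infty} (\varepsilon M)^q \, b.
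\]
The row sums of $\varepsilon M$ are below $1/(2n)$. Hence the series converges, $0 \leq x_i \leq 2(n-1)$, and
\begin{equation} \label{eq6}
x_i = b_i + \varepsilon (Mx)_i \qquad \text{with} \qquad 0 \leq \varepsilon (Mx)_i < 1.
\end{equation}
Journals with different totals are thus ranked in the lexicographic order above, which proves (i).

If $i$ dominates $j$, then $r_i + g_i = r_j + g_j$, $r_i \geq r_j$, and $(Mx)_i \geq (Mx)_j$. It follows that $b_i \geq b_j$, and $x_i \geq x_j$ by \eqref{eq6}. A strict inequality between results in \eqref{eq1} implies $b_i > b_j$, and a strict inequality between ratings implies $(Mx)_i > (Mx)_j$. In both cases $x_i > x_j$, so $f$ is self-consistent.

For (ii), it remains to consider two journals $i \neq j$ with equal totals when four journals are reduced to three. In the reduced problem, $b_i = b_j$, and $m_{iz} = m_{jz}$ for the third journal $z$. Then \eqref{eq6} gives $(1 + \varepsilon m_{ij})(x_i - x_j) = 0$. A tie after the merger never violates $IA$.
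\end{proof}

According to Proposition~\ref{Prop51}(i), a reversal shared by all self-consistent procedures can concern only journals with equal totals. Theorem~\ref{Theo41} shows that every sequence of strict rankings of such journals is forced by some citation matrix.

\begin{remark} \label{Rem51}
The proof in \citet{Csato2019c} merges journals $3$ and $4$ of $P(+)$, after which the strict preference between $1$ and $2$ becomes a tie. This contradicts $SIA$, but it is permitted by $IA$ as the axiom is stated there. Proposition~\ref{Prop41}(i) confirms that the theorem is true as stated. By Proposition~\ref{Prop51}(ii), five is the smallest number of journals for which it holds on loopless problems.
\end{remark}

\section{Conclusions} \label{Sec6}

We have shown that, on a suitable citation matrix, all self-consistent methods agree on the ranking of a group of journals at each level of aggregation, while these strict rankings can be prescribed freely from one level to the next. Agreement among several methods is therefore no guarantee that a ranking is robust to the treatment of outside journals. Among anonymous methods, and apart from problems with two journals, full robustness is available only by ranking on the totals of citations received and given.

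Our analysis concerns the worst case, and it does not say how frequent reversals are in real data. The citation counts in Example~\ref{Examp41} grow exponentially with the number of levels, and we do not claim that the number of auxiliary journals is minimal. The characterisation relies on the absence of self-citations and on an unrestricted number of journals.

Finally, the two journals merged at each step of Example~\ref{Examp41} are separated by others in the ranking. It would be interesting to know whether a self-consistent procedure can avoid strict reversals when only neighbours in the ranking may be merged.

\begin{thebibliography}{99}

\bibitem[Bouyssou(1992)]{Bouyssou1992}
Bouyssou, D. (1992). Ranking methods based on valued preference relations: A characterization of the net flow method. \emph{European Journal of Operational Research}, 60(1):61--67.

\bibitem[Brin and Page(1998)]{BP1998}
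Brin, S. and Page, L. (1998). The anatomy of a large-scale hypertextual Web search engine. \emph{Computer Networks and ISDN Systems}, 30(1--7):107--117.

\bibitem[Chebotarev(1994)]{Chebotarev1994}
Chebotarev, P. (1994). Aggregation of preferences by the generalized row sum method. \emph{Mathematical Social Sciences}, 27(3):293--320.

\bibitem[Chebotarev and Shamis(1997)]{CS1997}
Chebotarev, P. and Shamis, E. (1997). Constructing an objective function for aggregating incomplete preferences. In Tangian, A. and Gruber, J., editors, \emph{Constructing Scalar-Valued Objective Functions}, pages 100--124. Springer, Berlin.

\bibitem[Chebotarev and Shamis(1999)]{CS1999}
Chebotarev, P. and Shamis, E. (1999). Preference fusion when the number of alternatives exceeds two: indirect scoring procedures. \emph{Journal of the Franklin Institute}, 336(2):205--226.

\bibitem[Ch\`eze and Fieux(2025)]{CF2025}
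Ch\`eze, G. and Fieux, E. (2025). The inversion paradox and ranking methods in tournaments. arXiv:2503.02429.

\bibitem[Csat\'o(2019a)]{Csato2019a}
Csat\'o, L. (2019a). An impossibility theorem for paired comparisons. \emph{Central European Journal of Operations Research}, 27(2):497--514.

\bibitem[Csat\'o(2019b)]{Csato2019b}
Csat\'o, L. (2019b). Some impossibilities of ranking in generalized tournaments. \emph{International Game Theory Review}, 21(1):1940002.

\bibitem[Csat\'o(2019c)]{Csato2019c}
Csat\'o, L. (2019c). Journal ranking should depend on the level of aggregation. \emph{Journal of Informetrics}, 13(4):100975. arXiv:1904.06300.

\bibitem[Demange(2014)]{Demange2014}
Demange, G. (2014). A ranking method based on handicaps. \emph{Theoretical Economics}, 9(3):915--942.

\bibitem[Fishburn(1981)]{Fishburn1981}
Fishburn, P. C. (1981). Inverted orders for monotone scoring rules. \emph{Discrete Applied Mathematics}, 3(1):27--36.

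\bibitem[Liebowitz and Palmer(1984)]{LP1984}
Liebowitz, S. J. and Palmer, J. P. (1984). Assessing the relative impacts of economics journals. \emph{Journal of Economic Literature}, 22(1):77--88.

\bibitem[Palacios-Huerta and Volij(2004)]{PV2004}
Palacios-Huerta, I. and Volij, O. (2004). The measurement of intellectual influence. \emph{Econometrica}, 72(3):963--977.

\bibitem[Pinski and Narin(1976)]{PN1976}
Pinski, G. and Narin, F. (1976). Citation influence for journal aggregates of scientific publications: Theory, with application to the literature of physics. \emph{Information Processing \& Management}, 12(5):297--312.

\bibitem[Rubinstein(1980)]{Rubinstein1980}
Rubinstein, A. (1980). Ranking the participants in a tournament. \emph{SIAM Journal on Applied Mathematics}, 38(1):108--111.

\bibitem[Saari(1989)]{Saari1989}
Saari, D. G. (1989). A dictionary for voting paradoxes. \emph{Journal of Economic Theory}, 48(2):443--475.

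\bibitem[van den Brink and Rusinowska(2019)]{BR2019}
van den Brink, R. and Rusinowska, A. (2019). The degree ratio ranking method for directed networks. Documents de Travail du Centre d'Economie de la Sorbonne 2019.09.

\end{thebibliography}

\end{document}
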